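\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Freeing a Network with One or Two\\ Free Slots per Station}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Items sit in the finite buffers of a network and follow given simple routes, and an item may only enter a buffer that has a free slot. Call a vertex with at least two slots a {\em station}. If only stations hold items and no station is full, then all items can be delivered. We ask how many rounds of parallel moves this takes, in terms of the congestion $C$, the dilation $D$ and the spacing $L$ of the stations along the routes.

If every station has two free slots, we show that $O(LC+D)$ rounds suffice. This is optimal in the worst case for large $C$ and $D\geq 40L\log C$. If every station has one free slot, we show that $O((LC\log\log N+D)\log N)$ rounds suffice, where $N=C+D$, and that $\Omega(LC\log C)$ rounds may be necessary, with $D\leq C$ and for any $L\leq\sqrt C$. In particular, with buffers of size two and at most one item per vertex, the $O(C+D)$ bound of Leighton, Maggs and Rao fails, and the worst-case loss is $\log N$ up to a factor $O(\log\log N)$. Our schedules never let an item wait in a buffer of size one, while the lower bounds hold for all schedules.
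\end{abstract}

\section{Introduction}\label{intro}

Trains on a railway and packets in a store-and-forward network compete for a finite number of places, and a careless sequence of moves can leave some of them blocked for ever. In the model of Arbib, Italiano and Panconesi~\cite{arbib}, a vertex $v$ offers $b(v)$ slots, each item takes one slot and has a prescribed route, and a state is {\em safe} if some sequence of moves delivers all items. Deciding safety is \textsc{np}-hard in general. B{\l}a\.zewicz et al.~\cite{blazewicz} proved that, when $b\geq 2$, a state is safe unless some items are already deadlocked. Oriolo and Russo Russo~\cite{oriolo} extended this sufficient condition to networks that also have buffers of size one, such as single-track railways. They call a state {\em wise} if these buffers are empty, and prove that a wise state without {\em weak deadlock sets} is safe.

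These results free the network one move at a time. They do not say how long it takes when different parts of the network work simultaneously. There are two obvious obstacles: the {\em congestion} $C$, i.e., the largest number of routes through a vertex, and the {\em dilation} $D$, i.e., the length of a longest route. In packet routing these are the only obstacles. Leighton, Maggs and Rao~\cite{lmr} showed that $O(C+D)$ steps suffice with buffers of constant size, and Scheideler~\cite{scheideler} reduced the size to two.

Those theorems, however, let each packet wait {\em outside} the buffers until it starts. In the deadlock model there is no outside. An item that has not started occupies a slot, and this may be the slot that two other items need in order to pass each other. We show that this changes the answer.

\smallskip
{\bf Our contribution.}
We call a vertex $v$ with $b(v)\geq 2$ a {\em station}, and let $L$ be the spacing of the stations along the routes, so that $L=1$ when $b\geq 2$. We consider wise states with simple routes and no full station. These are the most clearly safe states, since their items can be delivered one after the other. As far as we know, the best general bound on the time needed to free them was $O(CD)$, which follows from a greedy argument of Busch et al.~\cite{busch}. We prove the following, where $N=C+D$.
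\begin{itemize}
\item With {\em two} free slots at every station, $O(LC+D)$ rounds suffice (Theorem~\ref{two}). This is tight in the worst case for large $C$ and $D\geq 40L\log C$ (Theorem~\ref{lowtwo}).
\item With {\em one} free slot at every station, $O((LC\log\log N+D)\log N)$ rounds suffice (Theorem~\ref{one}).
\item With one free slot at every station, $\Omega(LC\log C)$ rounds may be necessary, with $D\leq C$ and for any $L\leq\sqrt C$ (Theorem~\ref{lowone}).
\end{itemize}
So, when every vertex holds at most one item, buffers of size three allow time $O(C+D)$, whereas buffers of size two force a logarithmic loss and little more. Our schedules follow the advice of~\cite{oriolo} never to leave an item in a buffer of size one. The lower bounds hold for all schedules, so in the ranges above this advice worsens the worst-case bound by at most a constant factor with two free slots, and by at most $O(\log\log N)$ with one.

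The same mechanism lies behind both bounds for one free slot. A station becomes a passing place when one of its own items leaves. If a fraction $p$ of the stations are passing places, then a two-way line can carry about $p/L$ items per round. Hence $p$ can be doubled in about $LC$ rounds, and in the worst case not faster. A logarithmic number of doublings is needed.

\smallskip
Definitions and examples complete this section, and Section~\ref{literature} reviews earlier work. Section~\ref{tools} introduces timetables and collects some tools. Sections~\ref{sectwo} and~\ref{secone} prove the upper bounds. Section~\ref{corridors} proves the lower bounds and can be read independently. We end with some open questions.

\subsection{Definitions}

We use the model and notation of~\cite{oriolo}. An instance $\{(G,b),(\sigma,{\cal R})\}$ consists of an undirected graph $G$, positive integer sizes $b(v)$, and a {\em state} $(\sigma,{\cal R})$. The state places $\sigma(v)\leq b(v)$ items at each vertex $v$ and gives each item a {\em route}: a simple path, with at least one edge, from its vertex to its destination. A {\em move} advances one item along the next edge of its route. It is {\em feasible} if the vertex that is entered has a free slot. An item that reaches its destination disappears. The state is {\em wise} if $\sigma(v)=0$ whenever $b(v)=1$. We write $[k]=\{1,\ldots,k\}$ and $\log x=\max\{1,\log_2x\}$. All constants hidden by $O$ and $\Omega$ are absolute.

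\begin{definition}[Station and Slack]
A station is a vertex $v$ with $b(v)\geq 2$. A state has slack $s$ if it is wise and $\sigma(v)\leq b(v)-s$ for every station $v$.
\end{definition}

A weak deadlock set consists of full vertices, so a state with slack $1$ has none.

\begin{definition}[Congestion, Dilation and Spacing]
The congestion of a family of paths is the largest number of paths that contain a common vertex. Its dilation is the largest number of vertices of a path. The congestion and dilation of a set of items are those of their routes, and $C$ and $D$ denote these values for the set of all items. The spacing $L$ is the least positive integer such that any $L$ consecutive vertices of a route include a station.
\end{definition}

\begin{definition}[Freeing Time]
A round is a set of feasible moves along pairwise vertex-disjoint edges, and a schedule is a sequence of rounds. The freeing time $T$ of a safe state is the least number of rounds of a schedule that delivers all items.
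\end{definition}

A vertex takes part in at most one move per round, and so does an item. Hence $T\geq\max\{C,D-1\}$.

\subsection{Examples}

\paragraph*{Example}
Take a path $v_1,\ldots,v_n$ with $b=2$, and for each $i<n$ put two items with route $(v_i,v_{i+1})$ at $v_i$. The state is wise and safe, with $C\leq 4$, $D=2$ and $L=1$. No item can leave $v_i$ before round $n-i$, so $T\geq n-1$. Thus, if full stations are allowed, $T$ is not bounded by any function of $C$, $D$ and $L$.

\paragraph*{Example}
Take a path with $b=2$ and one item at each vertex, and let each of these items leave the path with its first move. Let two more items cross the whole path in opposite directions. If they are on the path together, then at some moment they share a vertex. This is possible only after the item that started at that vertex has left. Until then the path behaves as a single track, although all its buffers have size two.

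\section{Related literature}\label{literature}

{\bf Deadlock safety.}
Besides~\cite{arbib,blazewicz,oriolo}, exact safety tests for railways are given by Dal Sasso et al.~\cite{dalsasso}, for two long trains, and by Doshi et al.~\cite{doshi}, for multi-track networks. Computing a shortest schedule is \textsc{np}-hard for store-and-forward networks~\cite{clementi} and for vehicles on floors with one-way lanes~\cite{lin}. Our concern is the worst-case length of a shortest schedule.

\smallskip
{\bf Congestion and dilation.}
The theorems of~\cite{lmr,scheideler}, and the simpler proof of Rothvo{\ss}~\cite{rothvoss}, use buffers on edges and unlimited room at the sources. For $L=1$, Theorem~\ref{two} is the counterpart for vertex buffers of Scheideler's theorem; what is new in it is the optimal dependence on $L$. Its proof follows the scheme of~\cite{lmr}, which inserts random delays at decreasing scales by means of the Local Lemma. We need a weighted version, in which weights are grouped by magnitude as in Harvey~\cite{harvey}. Schedules in which no item stops on its way are studied in~\cite{busch}.

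\smallskip
{\bf Lower bounds.}
For packet routing with unlimited buffers, Rothvo{\ss}~\cite{rothvoss} proves a lower bound of $(1+\varepsilon)(C+D)$ by counting schedules against random routes. Lemma~\ref{code} is a counting argument of the same kind. Feige and Scheideler~\cite{feige} obtain a superconstant gap for acyclic job shops, using operations of very different lengths. In our instances every move takes one round, and the gap is caused by the buffers.

\section{Timetables}\label{tools}

We first separate the timing of the moves from the sizes of the buffers.

\begin{definition}[$S$-timetable]
A timetable for a family of simple paths, each travelled by its own item, assigns a positive integer round to every edge of every path. Rounds increase along each path, and edges with the same round are vertex-disjoint. The length of the timetable is its largest round. An item that enters a vertex in round $i$ and leaves it in round $j>i+1$ waits there during $[i,j]$. For a set $S$ of vertices, an $S$-timetable is one in which items wait only at vertices of $S$, and the waiting intervals at each vertex are pairwise disjoint.
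\end{definition}

The time that an item spends at the first vertex of its path does not count as waiting. Note that an $S$-timetable remains one when some paths are deleted.

\begin{lemma}\label{feasible}
Suppose that a state has slack $1$ and that every vertex of $S$ has at least two free slots. Then an $S$-timetable for the routes of any set of items is a schedule that delivers these items.
\end{lemma}

\begin{proof}
Consider a move into $v$ in round $i$. No other move touches $v$ in this round. So every item that entered $v$ earlier and is still there is waiting. Hence $v$ holds at most $\sigma(v)$ items if $v\notin S$, and at most $\sigma(v)+1$ items if $v\in S$. In both cases $v$ has a free slot.
\end{proof}

The next lemma is the greedy argument of~\cite{busch}, adapted to vertices. We identify a path with its set of vertices.

\begin{lemma}\label{greedy}
A family of paths with dilation at most $d$, in which $\sum_{Q\neq P}|P\cap Q|\leq W$ for every path $P$, has an $\emptyset$-timetable of length at most $3W+d$.
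\end{lemma}

\begin{proof}
Treat the paths one by one. For $P=v_0,v_1,\ldots$ choose an integer $s\geq0$ and give round $s+i$ to the edge $\{v_{i-1},v_i\}$. Then $P$ touches $v_i$ only in rounds $s+i$ and $s+i+1$. Each vertex that $P$ shares with an earlier path excludes at most three values of $s$. So some $s\leq 3W$ is available.
\end{proof}

Lemmas~\ref{feasible} and~\ref{greedy} give $T=O(CD)$ for states with slack $1$. To do better we will cut the routes into pieces and let each item stop once in each piece. The following lemma chooses the stops.

\begin{lemma}\label{stops}
Suppose that each member $P$ of a finite family has an integer $r(P)$ and a non-empty set $S_P$ of vertices, and that
\[
\sum_{Q:\,|r(Q)-r(P)|\leq 7}|S_P\cap S_Q|\leq |S_P|^2/2\qquad\text{for every }P.
\]
Then there are vertices $s(P)\in S_P$ such that $s(P)\neq s(Q)$ whenever $P\neq Q$ and $|r(P)-r(Q)|\leq 3$.
\end{lemma}

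\begin{proof}
Consider the members with $r(P)$ in a block $[8i,8i+8)$, and let $n(v)$ count those with $v\in S_P$. For each of them the Cauchy--Schwarz inequality gives
\[
\sum_{v\in S_P}\frac1{n(v)}\geq\frac{|S_P|^2}{\sum_{v\in S_P}n(v)}\geq 2 .
\]
So any $m$ of these sets cover at least $2m$ vertices. By Hall's theorem we can shrink them to pairwise disjoint sets of size two. Do this in every block.

In a shifted block $[8i+4,8i+12)$, each set now has two vertices and each vertex lies in at most two sets. Hall's theorem gives distinct representatives $s(P)$ within each shifted block. Two integers at distance at most $3$ lie in a common block or in a common shifted block, and the lemma follows.
\end{proof}

\subsection{Probabilistic tools}

We use the Chernoff bounds $\Pr[Z\geq\mu+\delta]\leq e^{-\delta^2/(2\mu+2\delta)}$ and $\Pr[Z\leq\mu-\delta]\leq e^{-\delta^2/(2\mu)}$, valid for a sum $Z$ of independent $[0,1]$-valued variables with mean $\mu$. We also need the following two facts.

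\begin{lemma}[Local Lemma, see~\cite{alon}]\label{lll}
Consider finitely many events, each determined by some of a collection of independent variables, and write $B\sim B'$ if two distinct events share a variable. If there are numbers $0<x_B<1$ with $\Pr[B]\leq x_B\prod_{B'\sim B}(1-x_{B'})$ for all $B$, then with positive probability no event occurs. The same holds if every event has probability at most $p$ and shares variables with at most $m$ others, where $ep(m+1)\leq1$.
\end{lemma}

\begin{lemma}[cf.~\cite{gavinsky}]\label{readk}
Let $Y_1,\ldots,Y_m$ be $[0,1]$-valued functions of independent variables, where each variable is an argument of at most $k$ functions and $k\geq1$ is real. Let $Y=\sum_iY_i$. Then $\Pr[Y> 2\,\mathbb{E}Y+k\lambda]\leq e^{-\lambda}$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
Finner's inequality~\cite{finner} states that $\mathbb{E}\prod_if_i\leq\prod_i(\mathbb{E}f_i^k)^{1/k}$ for non-negative functions with this dependence structure. Hence $\mathbb{E}e^{Y/k}\leq\prod_i(\mathbb{E}e^{Y_i})^{1/k}\leq e^{2\mathbb{E}Y/k}$, and Markov's inequality applies.
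\end{proof}

\section{The case with two free slots}\label{sectwo}

The routes will be cut into pieces of length $O(L)$, which are travelled in stages. By Lemma~\ref{greedy}, a stage takes $O(L)$ rounds if each piece has total overlap $O(L)$ with the other pieces of its stage. The next lemma finds such stages. In it, a piece may have small overlaps with arbitrarily many others; this is what keeps the constant independent of $L$.

\begin{lemma}\label{spread}
There is an absolute constant $\kappa$ with the following property. Let each of finitely many items own a sequence of at most $d$ pieces, and let $c\geq 1$. Let $\omega\geq0$ be a symmetric function on pairs of pieces such that, for every $P$, we have $\sum_Q\omega(P,Q)\leq c$, and the pieces of any one item contribute at most $1$ to this sum. Then there are reals $0\leq t(P)=O(c+d)$ such that $t$ increases by an amount in $[1,3]$ from each piece of an item to the next, and
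\[
\sum_{Q:\,|t(Q)-t(P)|\leq8}\omega(P,Q)\leq\kappa\qquad\text{for every }P.
\]
\end{lemma}

\begin{proof}
An {\em $A$-density} is a unimodal probability density that vanishes outside $[0,A]$ and is bounded by $2/A$. We say that $t$ is {\em $(A,\rho)$-smooth} if
\[
\sum_Q\omega(P,Q)\,f(u-t(Q))\leq\rho
\]
for every piece $P$, every $A$-density $f$ and every $u$ with $|u-t(P)|\leq4A$. Call $Q$ {\em near} $P$ if $|t(Q)-t(P)|\leq 4A$. For $\rho\leq2$, the uniform density and eight values of $u$ give
\begin{equation}\label{near}
\sum_{Q\text{ near }P}\omega(P,Q)\leq16A .
\end{equation}
Let $A^*$ be a sufficiently large absolute constant.

\smallskip
{\bf Claim:} {\em Let $A\geq A^*$ and $\rho\leq2$. Let $t$ be $(A,\rho)$-smooth, with increments at least $1$ along each item. Then there are $A^{-2}$-Lipschitz functions $\varphi_y:\mathbb{R}\to[0,A]$, one for each item $y$, such that $t'(Q):=t(Q)+\varphi_y(t(Q))$, where $y$ owns $Q$, is $(\sqrt A,\rho+40A^{-1/16})$-smooth.}

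{\bf Proof.} Choose the values of each $\varphi_y$ at the integer multiples of $A^3$ independently and uniformly in $[0,A]$, and interpolate linearly. These values are our variables. For fixed $\tau$, the numbers $\varphi_y(\tau)$ are independent and have a common $A$-density, and each depends on at most two variables.

Let $w=A^{1/4}$. A {\em test} is a pair $(P,\tau)$ with $\tau\in w\mathbb{Z}$ and $|\tau-t(P)|\leq2A$. We will choose the variables so that every test satisfies
\begin{equation}\label{test}
\sum_{Q:\,t'(Q)\in[\tau,\tau+w)}\omega(P,Q)\leq\rho(w+2)+36w^{3/4}.
\end{equation}
Fix a test. If a piece $Q$ of $y$ is counted in~\eqref{test}, then $|t(Q)-\tau|\leq A$. By the Lipschitz property, $t(Q)+\varphi_y(\tau)\in[\tau-1,\tau+w+1]$. Let $X_y$ be the sum of $\omega(P,Q)$ over the pieces $Q$ of $y$ that satisfy this last condition. They are all near $P$. Let $m_y\leq1$ be the sum of $\omega(P,Q)$ over all pieces of $y$ near $P$. The $X_y$ are independent, and
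\[
0\leq X_y\leq m_y,\qquad \mathbb{E}X_y\leq\frac{4w\,m_y}{A},\qquad\sum_y\mathbb{E}X_y\leq\rho(w+2),
\]
where the last bound is smoothness integrated over $u\in[\tau-1,\tau+w+1]$.

For $j\geq0$, let {\em class $j$} consist of the items with $2^{-j-1}<m_y\leq2^{-j}$. Let $n_j$ be its size, and let $h_j=n_j/A+2^{j/2}$. By~\eqref{near}, $\sum_j2^{-j}n_j\leq32A$, so $\sum_j2^{-j}h_j\leq36$. Let $Z_j$ be the sum of $2^jX_y$ over class $j$. For each non-empty class we declare the event $Z_j>\mathbb{E}Z_j+h_jw^{3/4}$ to be bad. If no bad event of the test occurs, then~\eqref{test} holds. Since $\mathbb{E}Z_j\leq4wh_j$, the bad event has probability at most
\begin{equation}\label{prob}
e^{-h_j\sqrt w/10}=x_j\,e^{-n_j\sqrt w/(10A)},\qquad\text{where }x_j:=e^{-2^{j/2}\sqrt w/10}.
\end{equation}
It depends on at most $2n_j$ variables.

Now fix a variable $\varphi_y(z)$. If a test $(P,\tau)$ uses it, then $|\tau-z|\leq A^3$. So every piece $Q$ of $y$ near $P$ has $|t(Q)-z|\leq2A^3$, and $y$ has at most $5A^3$ pieces in this range. By~\eqref{near} and the symmetry of $\omega$, the values $m_y$ add up to at most $80A^4$ over all such $P$. Hence $y$ is in class $j$ for at most $160\cdot2^jA^4$ of them. Each $P$ has at most $5A$ tests. Therefore the variable is used by at most $2^jA^6$ bad events of class $j$.

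Apply Lemma~\ref{lll} with the number $x_j$ for the events of class $j$. Since $A$ is large, $\sum_j2^jA^6x_j\leq A^{-2}$. So, for an event with at most $2n_j$ variables, the product in the lemma is at least $e^{-4n_j/A^2}$. By~\eqref{prob} the hypothesis of the lemma holds, and we can satisfy~\eqref{test} for all tests.

Finally, let $f$ be a $\sqrt A$-density and let $|u-t'(P)|\leq4\sqrt A$. Every interval $[\tau,\tau+w)$ with $\tau\in w\mathbb{Z}$ that meets $[u-\sqrt A,u]$ belongs to a test of $P$. As $f$ is unimodal, its upper Riemann sums with mesh $w$ are at most $1+2w\sup f\leq1+4/w$. Thus
\[
\sum_Q\omega(P,Q)f(u-t'(Q))\leq\frac{\rho(w+2)+36w^{3/4}}{w}\Big(1+\frac4w\Big)\leq\rho+40w^{-1/4}.
\]
{\bf This proves the claim.}

\smallskip
Start with $t=2i$ on the $i$-th piece of each item. This is $(A_0,1)$-smooth for $A_0=\max\{2c,A^*\}$. Let $A_{i+1}=\sqrt{A_i}$, and apply the claim with $A=A_i$ as long as $A_i\geq A^*$. Over these steps, $\sum_iA_i^{-1/16}$ is bounded by a quantity that tends to $0$ as $A^*$ grows. Hence $\rho$ stays below $2$, and the increments stay between $2\prod_i(1-A_i^{-2})\geq1$ and $2\prod_i(1+A_i^{-2})\leq3$. Moreover, $t\leq2d+\sum_iA_i=O(c+d)$. At the end $t$ is $(A,2)$-smooth for some $A$ with $2\leq A<A^*$. By~\eqref{near} the lemma holds with $\kappa=16A^*$.
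\end{proof}

We state the consequence for an arbitrary set $S$, since the next section uses it with sparse sets of stations.

\begin{lemma}\label{main}
Consider a family of simple paths with congestion at most $c$ and dilation at most $d$, where $c\geq1$. If any $h$ consecutive vertices of a path include a vertex of $S$, then the family has an $S$-timetable of length $O(hc+d)$.
\end{lemma}

\begin{proof}
Let $\mu=\lceil4\kappa\rceil$. Cut each path into vertex-disjoint consecutive pieces of $\mu h$ vertices, the last one possibly shorter. For a last piece $P$ let $S_P=\emptyset$. For any other piece let $S_P$ consist of exactly $\mu$ vertices of $P\cap S$. The weights
\[
\omega(P,Q)=\frac{|P\cap Q|}{2\mu h}+\frac{|S_P\cap S_Q|}{2\mu}
\]
satisfy the hypothesis of Lemma~\ref{spread}, because the pieces of a path are disjoint. Take $t$ from that lemma, and call $r(P)=\lfloor t(P)\rfloor$ the {\em stage} of $P$. There are $O(c+d/h)$ stages, and the stage increases by $1$, $2$ or $3$ from a piece to the next. For a piece that is not last, the sum in Lemma~\ref{stops} is at most $2\mu\kappa\leq\mu^2/2$. That lemma gives a stop $s(P)$ for each such piece. For a last piece, let $s(P)$ be the end of the path.

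In stage $r(P)$ the item of $P$ runs from its current vertex to $s(P)$. This run lies in $P$ and the preceding piece. All pieces that are used in one stage have values of $t$ within $4$ of each other. So a run has total overlap at most $2\cdot2\mu h\kappa$ with the other runs of its stage. By Lemma~\ref{greedy}, each stage has an $\emptyset$-timetable of length $O(h)$.

Concatenate these timetables. Items wait only at stops. The wait at $s(P)$ lies within the stages $r(P),\ldots,r(P)+3$, so by the choice of the stops it is disjoint from any other wait at that vertex.
\end{proof}

\begin{theorem}\label{two}
Every state with slack $2$ has freeing time $T=O(LC+D)$. This bound is attained by a schedule in which items wait only at stations.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{main} and~\ref{feasible} with $h=L$ and with $S$ the set of all stations.
\end{proof}

\section{The case with one free slot}\label{secone}

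Fix a state with slack $1$. At each non-empty station choose one item, its {\em representative}. An empty station has two free slots, and any other station has two once its representative is delivered. To deliver a set $X$ of items, we choose a sparse set $S$ of stations where they can wait, and first deliver the representatives of $S$. These will have half the congestion of $X$, so the argument can be repeated.

\begin{definition}[Support]
Let $X$ be a set of items with congestion at most $c$. A $c$-support for $X$ is a set $S$ of stations whose representatives have congestion at most $c/2$, together with an $S$-timetable for the routes of $X$. Its cost is the length of the timetable.
\end{definition}

For a vertex $u$, let $U_u$ be the set of stations whose representative has $u$ on its route. Then $|U_u|\leq C$, and the condition on $S$ says that $|S\cap U_u|\leq c/2$ for all $u$.

Let $N=C+D$ and $\lambda=\lceil64\ln N\rceil$. We may assume that $N$ exceeds a suitable absolute constant, since otherwise $T=O(CD)=O(1)$. In every random experiment of this section, each bad event has probability at most $e^{-\lambda}$ and depends on at most $N^3$ variables, and each variable is used by at most $N^4$ events. The two counts follow from the facts that a vertex lies on at most $C$ routes and a route has at most $D$ vertices. Hence Lemma~\ref{lll} lets us avoid all bad events. To {\em sample} a station with probability $p$ means to select it with that probability, independently of the others.

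\begin{lemma}\label{crude}
If $4\lambda\leq c\leq C$, then every set $X$ of items with congestion at most $c$ has a $c$-support of cost $O(LC\lambda+D)$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil8\lambda C/c\rceil$. Cut each route of $X$ into pieces of $\ell L$ vertices, ignoring a shorter remainder. Each piece has at least $\ell$ stations. Form $S$ by sampling each station with probability $\lambda/\ell$. A piece misses $S$ with probability at most $e^{-\lambda}$. The mean of $|S\cap U_u|$ is at most $c/8$. By Lemma~\ref{readk} with $k=1$, it exceeds $c/4+\lambda\leq c/2$ with probability at most $e^{-\lambda}$. Avoid all these events. Then any $2\ell L$ consecutive vertices of a route of $X$ meet $S$, and Lemma~\ref{main} gives cost $O(\ell Lc+D)=O(LC\lambda+D)$.
\end{proof}

This lemma alone would give $T=O(LC\log^2N+D\log N)$. The extra logarithm is the price of meeting {\em every} piece.

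\subsection{Supports that miss a few pieces}

We now allow $S$ to miss some pieces, provided that few routes through any one vertex have a missed piece nearby. A random $S$ need not have this property, because all routes through a vertex may share the same missed stretch. We repair such places with a second sample.

\begin{lemma}\label{fine}
If $\lambda^6\leq c\leq C/\lambda$, then every set $X$ of items with congestion at most $c$ has a $c$-support of cost $O(LC\log\lambda+D)$.
\end{lemma}

\begin{proof}
Let $g=\lceil4\ln\lambda\rceil$ and $\ell=\lceil64gC/c\rceil$. Then
\[
e^{-g}\leq\lambda^{-4},\qquad gC/\ell\leq c/64,\qquad \ell\geq64g\lambda .
\]
Cut each route of $X$, from its start, into {\em pieces} of $3\ell L$ vertices, ignoring a shorter remainder. Also cut it into {\em legs} of $3\ell L\lambda^2$ vertices, the last one possibly shorter. A leg that is not last consists of $\lambda^2$ pieces.

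Each piece has at least $3\ell$ stations. Colour the stations red or blue uniformly at random. Among $3\ell$ given stations, some colour appears fewer than $\ell$ times with probability at most $2e^{-\ell/12}\leq e^{-\lambda}$. So we may fix a colouring in which every piece has at least $\ell$ stations of each colour. For each piece $P$, fix a set $R_P$ of $\ell$ of its red stations. We say that a set {\em misses} $P$ if it is disjoint from $R_P$.

\smallskip
{\bf The first sample.}
Form $S_1$ by sampling each station with probability $g/\ell$. Let $n(v)$ be the number of pieces $P$ with $v\in R_P$ that $S_1$ misses. We require the following:
\begin{enumerate}
\item[(a)] $S_1$ does not miss $\lambda$ consecutive pieces of a route;
\item[(b)] each leg that is not last has at least $g\lambda^2/2$ blue stations in $S_1$;
\item[(c)] $|S_1\cap U_u|\leq c/8$ for each vertex $u$;
\item[(d)] $\sum_{v\in U_u}n(v)\leq2e^{-g}cC+c\lambda\ell$ for each vertex $u$.
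\end{enumerate}
An instance of (a) fails with probability at most $e^{-g\lambda}$, and one of (b) with probability at most $e^{-g\lambda^2/8}$. For (c), the mean is at most $c/64$ and we use Lemma~\ref{readk} with $k=1$. For (d), let $Y_P=|R_P\cap U_u|/\ell$ if $S_1$ misses $P$, and $Y_P=0$ otherwise. Then $\sum_PY_P=\sum_{v\in U_u}n(v)/\ell$ has mean at most $e^{-g}cC/\ell$. Each station lies in at most $c$ sets $R_P$, so Lemma~\ref{readk} applies with $k=c$. An instance of (d) depends on at most $C^2D$ stations, and a station affects at most $CD^2$ instances. We may therefore fix $S_1$ satisfying (a)--(d).

\smallskip
{\bf The second sample.}
Call a station $v$ {\em heavy} if $n(v)>c/\lambda^3$, and {\em light} otherwise. By (d), each $U_u$ has at most $2C/\lambda+\lambda^4\ell$ heavy stations. Form $S_2$ by sampling heavy stations with probability $2\lambda/\ell$ and light ones with probability $2g/\ell$. We avoid three kinds of bad events.

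First, the mean of $|S_2\cap U_u|$ is at most
\[
\frac{2gC}{\ell}+\frac{4C}{\ell}+2\lambda^5\leq\frac{6c}{64}+\frac{2c}{\lambda}\leq\frac c8 .
\]
By Lemma~\ref{readk} we may require $|S_2\cap U_u|\leq3c/8$.

Second, let $P$ be a piece that $S_1$ misses. If at least half of $R_P$ is heavy, then $S_2$ misses $P$ with probability at most $e^{-\lambda}$, and we require that it does not.

Third, for each other piece $P$ that $S_1$ misses, let $Y_P$ indicate that $S_2$ has no light station of $R_P$. Then $\mathbb{E}Y_P\leq e^{-g}$, and a light station is an argument of at most $c/\lambda^3$ of these functions. For a vertex $v$, add up the $Y_P$ over the pieces that lie in a leg through $v$, or in the leg before or after it on the same route. There are at most $3c\lambda^2$ such pieces. By Lemma~\ref{readk} with $k=c/\lambda^3$, we may require that the sum is at most
\[
6c\lambda^2e^{-g}+c/\lambda^2\leq7c/\lambda^2\leq c/\lambda .
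\]

Let $S=S_1\cup S_2$. Then $|S\cap U_u|\leq c/2$ for every $u$. Call a leg {\em slow} if $S$ misses a piece in it, or in the leg before or after it. By the second and third requirements, every vertex lies in at most $c/\lambda$ slow legs.

\smallskip
{\bf The timetable.}
Give each item $x\in X$ an independent uniform delay $\delta_x\in[\lceil c/\lambda^2\rceil]$, and assign its $i$-th leg to {\em epoch} $\delta_x+i$. For a given vertex and epoch, the mean number of legs of that epoch through that vertex is at most $\lambda^2$, and the mean number of slow ones is at most $\lambda$. By Lemmas~\ref{readk} and~\ref{lll}, we can fix the delays so that these numbers never exceed $3\lambda^2$ and $3\lambda$.

For a leg $Q$ that is not last, let $S_Q$ be the set of its blue stations in $S$, and let $r(Q)$ be its epoch. The sum in Lemma~\ref{stops} is at most $45\lambda^2|S_Q|$. By (b) this is at most $|S_Q|^2/2$, because $g\geq180$ for large $N$. We obtain a blue stop $s(Q)$ in each such leg. For a last leg, let $s(Q)$ be the destination.

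In the epoch of $Q$, its item makes a {\em trip} from its current vertex to $s(Q)$. The trip lies in $Q$ and the preceding leg, so it has at most $6\ell L\lambda^2$ vertices. Split the trips of an epoch into two families.
\begin{itemize}
\item The trips that meet no piece missed by $S$ have congestion at most $6\lambda^2$. Any $6\ell L$ consecutive vertices of such a trip contain a whole piece, and hence a red station of $S$.
\item The other trips lie within slow legs, so they have congestion at most $6\lambda$. By (a), any $3\ell L(\lambda+1)$ consecutive vertices of such a trip contain a red station of $S$.
\end{itemize}
Apply Lemma~\ref{main} to each family, with the red stations of $S$ as waiting places. Both timetables have length $O(\ell L\lambda^2)$. Run them one after the other, epoch by epoch.

Within a trip an item waits only at red stations, and these waits are disjoint. Between two trips it waits at a blue stop, within two consecutive epochs, and by Lemma~\ref{stops} these waits are disjoint as well. So we have an $S$-timetable. There are $O(c/\lambda^2+D/(\ell L\lambda^2))$ epochs, and the total length is $O(\ell Lc+D)=O(gLC+D)$.
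\end{proof}

\begin{theorem}\label{one}
Every state with slack $1$ has freeing time
\[
T=O\big((LC\log\log N+D)\log N\big),\qquad N=C+D.
\]
This bound is attained by a schedule in which items wait only at stations.
\end{theorem}

\begin{proof}
Let $c_i=C/2^i$, and let $J\geq 0$ be least with $c_J<4\lambda$. Then $J=O(\lambda)$. Let $X_0$ be the set of all items. For $i<J$, take a $c_i$-support for $X_i$, with set $S^i$, and let $X_{i+1}$ be the set of representatives of $S^i$. By induction $X_i$ has congestion at most $c_i$. We take the support from Lemma~\ref{fine} when it applies. For the other $O(\log\lambda)$ values of $i$ we take it from Lemma~\ref{crude}.

Deliver $X_J$ in $O(\lambda D)$ rounds by Lemmas~\ref{greedy} and~\ref{feasible}. Then, for $i=J-1,\ldots,0$, deliver the remaining items of $X_i$ by the timetable of its support. When this step begins, all undelivered items are at their initial vertices, so the state has slack $1$. Moreover $X_{i+1}$ has been delivered, so every vertex of $S^i$ has two free slots. Hence Lemma~\ref{feasible} applies. The total number of rounds is
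\[
O(\lambda D)+O(\log\lambda)\cdot O(LC\lambda+D)+O(\lambda)\cdot O(LC\log\lambda+D),
\]
which is the stated bound.
\end{proof}

\section{Corridors}\label{corridors}

For the lower bounds we build a network whose throughput is at most proportional to its density of passing places. A single two-way line does not have this property, since all items going one way can be sent first. We therefore put many lines in series and let each item choose its own direction on each of them.

Throughout this section the moves of a round are performed one at a time, in any order. The only property of rounds that we use is that an item moves at most once in each.

\begin{definition}[Corridor]
A $(k,\ell,L)$-corridor consists of $k$ disjoint paths, its sections, and a terminal vertex of size two. The vertices of each section are numbered $0,1,\ldots,\ell L$. Those numbered by multiples of $L$ have size two, and the others have size one. Both ends of section $j$ are adjacent to both ends of section $j+1$, and both ends of section $k$ are adjacent to the terminal.
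\end{definition}

A {\em through item} starts outside the corridor and has a word $a\in\{0,1\}^k$. It crosses the sections in order and ends at the terminal. It crosses section $j$ upwards if $a(j)=0$, and downwards if $a(j)=1$. Initially, each station of a section is empty or holds one {\em local item}, which leaves the corridor for good with its first move. There are no other items in the corridor. A station of a section is {\em open} when it holds no local item. Open stations stay open, and two through items can share a vertex of a section only if it is an open station.

\begin{lemma}\label{section}
Consider a set of through items that all cross a section completely while it has at most $q$ open stations.
\begin{enumerate}
\item[(i)] Let $X$ and $Y$ be subsets that cross upwards and downwards, respectively. If every $x\in X$ and $y\in Y$ are in the section together at some moment, then $\min\{|X|,|Y|\}\leq q$.
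\item[(ii)] For each item $y$, at most $q$ items with the same direction enter the section before $y$ and leave it after $y$.
\item[(iii)] For every $m$, the set of the first $m$ items to enter and the set of the first $m$ items to leave have a symmetric difference of size at most $4q$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ We may assume that $|X|=|Y|=r$. Give an item of $X$ position $-1$ before it enters and $\ell L+1$ after it leaves, and do the reverse for $Y$. Let $u_i$ be the $i$-th largest position in $X$, and let $d_j$ be the $j$-th smallest position in $Y$. Over time $u_i$ never decreases and $d_j$ never increases, and a move changes $u_i-d_j$ by at most one. So there is a unique position $p(i,j)$ at which $u_i$ and $d_j$ meet. It is not $-1$ or $\ell L+1$, as then an item of one set would have left before an item of the other entered. Hence $p(i,j)$ is an open station.

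Since $u_{i+1}\leq u_i$ and $d_j\leq d_{j+1}$, we have $p(i+1,j)\leq p(i,j)\leq p(i,j+1)$. Suppose that all three equal $p$. There is a moment with $u_i=d_{j+1}=p$, and one with $u_{i+1}=d_j=p$. If the first is not later than the second, then at the first we have $p\leq d_j\leq d_{j+1}=p$. Otherwise, at the second we have $p=u_{i+1}\leq u_i\leq p$. Either way three items are at $p$, which is impossible. Therefore $p(r,1)<p(r-1,2)<\cdots<p(1,r)$, and $r\leq q$.

$(ii)$ For such an item $x$, take the first vertex of the section that $y$ leaves before $x$ does. Then $x$ is at this vertex when $y$ arrives, so it is an open station. Different items $x$ give different stations, since a station holds only two items.

$(iii)$ Let $X$ consist of the items that are only in the first set, and $Y$ of those that are only in the second. Then $|X|=|Y|$, and each item of $X$ enters before and leaves after each item of $Y$. If $|X|>2q$, then each of $X$ and $Y$ contains $q+1$ items with a common direction. If these two directions differ, this contradicts $(i)$. If they agree, it contradicts $(ii)$.
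\end{proof}

By $(i)$, dense traffic must consist of convoys whose items mostly agree in direction. By $(iii)$, convoys exchange few members from one section to the next. The following lemma provides words that cannot be arranged in this way.

\begin{lemma}\label{code}
Let $C\geq2$ and $k=\lceil16\log C\rceil$. There are words $a_1,\ldots,a_C\in\{0,1\}^k$ with the following property. For no set $X\subseteq[C]$ of size $m\geq32$ are there maps $\beta:X\times[k]\to[\lfloor m/32\rfloor]$ and $\chi:[\lfloor m/32\rfloor]\times[k]\to\{0,1\}$ such that both
\[
\sum_{x\in X}\sum_{j<k}|\beta(x,j+1)-\beta(x,j)|\quad\text{and}\quad\big|\{(x,j):a_x(j)\neq\chi(\beta(x,j),j)\}\big|
\]
are at most $mk/32$.
\end{lemma}

\begin{proof}
Choose the words independently and uniformly, and fix $m$. For any dimension up to $mk$, the number of integer vectors with $1$-norm at most $mk/32$ is at most
\[
16^{mk/32}\Big(\sum_{z\in\mathbb{Z}}16^{-|z|}\Big)^{mk}=2^{mk/8}(17/15)^{mk}\leq2^{0.31mk}.
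\]
This bounds the number of choices for the increments of $\beta$, and also for the set of pairs $(x,j)$ with a disagreement. There are at most $C^{2m}\leq2^{mk/8}$ choices for $X$ and the values $\beta(x,1)$, and at most $2^{mk/32}$ choices for $\chi$. In total there are at most $2^{4mk/5}$ choices. Each of them prescribes all $mk$ bits of the words of $X$. So the property fails with probability at most $\sum_{m\geq32}2^{-mk/5}<1$.
\end{proof}

From now on $k=\lceil16\log C\rceil$, and the through items of a corridor use the words of Lemma~\ref{code}, with distinct indices.

\begin{lemma}\label{throughput}
Consider a period of $t\geq1$ rounds, at the end of which a corridor has $u$ open stations. The number $m$ of through items that both enter the corridor and are delivered in this period satisfies
\[
m\leq2^{13}\Big(\frac uk+1\Big)\Big(\frac t{\ell L}+1\Big).
\]
\end{lemma}

\begin{proof}
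Let section $j$ have $q_j$ open stations at the end of the period. Let $q=\lfloor u/k\rfloor+1$, so that $\sum_jq_j\leq kq$. Let $B=128q$ and $z=\lceil t/(\ell L)\rceil$. It suffices to derive a contradiction from $m\geq64zB$.

For each $j$, list the $m$ items in the order in which they enter section $j$. Cut the list into $h=\lceil m/B\rceil$ groups of $B$ items, the last one possibly smaller. Note that $h\leq2m/B\leq m/32$. Let $\beta(x,j)$ be the number of the group of $x$, and let $\chi(i,j)$ be a majority direction of group $i$ in section $j$.

The order of entry into section $j+1$ is the order of exit from section $j$. Applying Lemma~\ref{section}$(iii)$ at each of the $h-1\leq m/B$ boundaries between groups gives
\[
\sum_x|\beta(x,j+1)-\beta(x,j)|\leq4q_jm/B .
\]
The sum over $j$ is at most $4kqm/B=mk/32$.

Cut the period into $z$ windows of at most $\ell L$ rounds. For each $j$, all but at most $z$ groups enter section $j$ within a single window. An item leaves the section at least $\ell L+1$ rounds after entering it. So all items of such a group are in the section together at some moment. By Lemma~\ref{section}$(i)$, at most $q_j$ of them disagree with the majority. The total number of disagreements is thus at most
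\[
\sum_j(hq_j+zB)\leq\frac{2mkq}{B}+kzB\leq\frac{mk}{64}+\frac{mk}{64}.
\]
This contradicts Lemma~\ref{code}.
\end{proof}

A single corridor already shows that Theorem~\ref{two} is tight.

\begin{theorem}\label{lowtwo}
For all integers $L\geq1$, $C$ sufficiently large and $D\geq40L\log C$, there is a state with slack $2$, and with spacing, congestion and dilation at most $L$, $C$ and $D$, such that $T=\Omega(LC+D)$.
\end{theorem}

\begin{proof}
Take a $(k,1,L)$-corridor without local items. Put $C$ through items at a new vertex of size $C+2$, adjacent to both ends of the first section. Their routes have $k(L+1)+2\leq D$ vertices. Lemma~\ref{throughput} with $u=2k$ gives $C\leq3\cdot2^{13}(T/L+1)$, so $T=\Omega(LC)$. To force $T\geq D-1$, add one item on a separate path of $D$ vertices of size three.
\end{proof}

\subsection{Trees of corridors}

We now let the local items of many corridors be the through items of a common parent. The parent can store only a small fraction of these items. So the children can open many stations only if the parent delivers many items.

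\begin{theorem}\label{lowone}
For every sufficiently large integer $C$ and every integer $L$ with $1\leq L\leq\sqrt C$, there is an instance with $b\leq2$, slack $1$, spacing at most $L$, and congestion and dilation at most $C$, such that
\[
T=\Omega(LC\log C).
\]
For $L=1$, every vertex has size two and holds at most one item.
\end{theorem}

\begin{proof}
Let $\ell=\lceil C^{1/8}\rceil$. The sections of a $(k,\ell,L)$-corridor have $s=k(\ell+1)$ stations in total. Let $K=\lfloor(C-1)/s\rfloor$, so that $C/2\leq Ks\leq C-1$. Take a complete $K$-ary tree of depth $J=\lceil\log C\rceil$, and a separate corridor for each of its nodes.

The root corridor has no local items. In every other corridor, each of the $s$ stations holds a local item and is adjacent to both ends of the first section of the parent corridor. The $Ks$ local items of the children of a corridor are its through items. The state has slack $1$ and spacing at most $L$. Its congestion is at most $Ks+1\leq C$, and its dilation is $k(\ell L+1)+2\leq C$.

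Consider any schedule, and cut it into periods of $t=\lfloor LC/2^{18}\rfloor$ rounds, padding the last period with empty rounds. Since $t\geq\ell L$, we have $t/(\ell L)+1\leq C/(2^{17}\ell)$.

Suppose that a fraction $F$ of the $s$ stations of a corridor are open at the end of a period. An item that enters this corridor during the period is either delivered in the period or is still in the sections at its end. The sections hold at most $2k(\ell L+1)$ items. By Lemma~\ref{throughput}, with $u/k\leq2\ell F$, the number of items that enter is at most
\[
2^{13}(2\ell F+1)\frac{C}{2^{17}\ell}+2k(\ell L+1).
\]
These entries are exactly the moves that open the $Ks\geq C/2$ stations of the children. So during the period the fraction of open stations among the children grows by at most
\[
\frac F4+\frac1{8\ell}+\frac{4k(\ell L+1)}{C}\leq\frac F4+\frac1\ell ,
\]
where we used that $L\leq\sqrt C$ and that $C$ is large.

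Let $F_i(r)$ be the fraction of open stations among all corridors of depth $i$ after $r$ periods. Averaging over the corridors of depth $i<J$ gives
\[
F_{i+1}(r)\leq F_{i+1}(r-1)+\tfrac14F_i(r)+\tfrac1\ell .
\]
Moreover $F_0(r)=1$, and $F_i(0)=0$ for $i\geq1$. We claim that $F_i(r)\leq2^r(2^{-i}+4/\ell)$. This is clear if $i=0$ or $r=0$. Otherwise, by induction on $i+r$,
\begin{align*}
F_{i+1}(r)&\leq2^{r-1}\big(2^{-i-1}+4/\ell\big)+2^{r-2}\big(2^{-i}+4/\ell\big)+1/\ell\\
&\leq2^r\big(2^{-i-1}+4/\ell\big).
\end{align*}
If the network is free after $r$ periods, then $1=F_J(r)\leq5\cdot2^r/\ell$. Hence $r\geq\frac18\log C-3$, and the schedule has more than $(r-1)t=\Omega(LC\log C)$ rounds.
\end{proof}

For the networks of~\cite{blazewicz}, where $L=1$, Theorems~\ref{two}, \ref{one} and~\ref{lowone} combine as follows.

\begin{corollary}\label{summary}
Among the instances with $b\geq2$ and $C+D\leq N$, the largest value of $T/(C+D)$ is $\Theta(1)$ for states with slack $2$. For states with slack $1$ it is $\Omega(\log N)$ and $O(\log N\log\log N)$.
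\end{corollary}

\section{Concluding Remarks}

For the safety of a wise state it makes no difference whether each station has one free slot or two. For the freeing time it does. Two free slots give a bound of the Leighton--Maggs--Rao type, with the optimal dependence on the spacing of the stations. With one free slot the passing places have to be created first, and this costs a logarithmic factor in the worst case.

We leave the following questions open.
\begin{enumerate}
\item Our bounds for slack $1$ differ by a factor $\log\log N$. Can it be removed from Theorem~\ref{one}?
\item The networks of Theorem~\ref{lowone} have vertices of degree $\Theta(C)$ and have $C^{\Theta(\log C)}$ vertices. Is the freeing time of a state with slack $1$ always $O(LC+D)$ on trees, or on networks of bounded degree?
\item We have not treated states with full stations, and the first example shows that $C$, $D$ and $L$ do not control their freeing time. Is there a further parameter, measuring how far a wise state is from having a weak deadlock set, that does?
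\end{enumerate}

\end{document}
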